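# Short Proofs of the Burn-in Bounds for Non-linear Ridge Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajaraman, Han, Jiao and Ramchandran bounded the learning trajectory of a ridge bandit from above and below by two integrals of the link function. We give short proofs of both bounds, and of their high-probability forms, under the original assumptions. The lower bound follows from the Cauchy–Schwarz inequality, applied to the experiments with links $0$, $f$ and $2f$. For the upper bound, we replace the testing of order $d$ orthogonal directions by $O(\log d)$ averaging steps. Each step shrinks the current action by a uniformly random factor. This makes the expected progress telescope to a secant slope of the link, so no convexity or smoothness is needed.

## 1 Introduction

In a sequential experiment with a non-linear response, the informative actions may be exactly those that the learner has not yet found. Learning then starts slowly and speeds up as the actions improve. Ridge bandits are a basic model of this effect, and the slow initial stage is called the *burn-in period* in [RHJR24].

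The model has an unknown parameter $\theta^\star\in\mathbb S^{d-1}$, with $d\ge2$, and a known link $f:[-1,1]\to[-1,1]$. In round $t$ the learner uses the history $\mathcal H_{t-1}=\{(a_i,r_i)\}_{i<t}$, and possibly its own randomness, to select $a_t$ in the unit ball $\mathbb B^d$. It then observes
$$r_t=f(\langle\theta^\star,a_t\rangle)+z_t,$$
where the $z_t$ are independent standard normal variables.

**Definition 1 (Learning trajectory).** $T^\star_{\rm burn\text{-}in}(f,d,\varepsilon)$ is the least number of rounds after which a learner can return $\widehat\theta\in\mathbb S^{d-1}$ with $\mathbb E_{\theta^\star}\langle\widehat\theta,\theta^\star\rangle\ge\varepsilon$ for every $\theta^\star$. If $f$ is even, the sign of $\theta^\star$ cannot be identified, and the inner product is taken in absolute value, as in the appendix of [RHJR24].

The main theorem of [RHJR24] bounds this quantity from both sides. We contribute a simpler proof of each side.

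- The lower bound is proved by one identity between Gaussian densities and one chain of inequalities. There is no information measure, conditioning, or induction over time.
- The upper bound is proved by doubling the correlation with $\theta^\star$ in each epoch. An epoch computes one sum of i.i.d. vectors, and only a lower bound on the correlation is tracked. Increasing and even links are treated together.

Apart from elementary probability, the only result we quote is Bernstein's inequality.

**Notations.** We write $\varphi$ for the standard normal density and $Z$ for one coordinate of a uniform point of $\mathbb S^{d-1}$. Logarithms are natural, $\mathrm d(x^2)=2x\,\mathrm dx$, and $1/0=\infty$. Theorem numbers of [RHJR24] refer to its arXiv version.

### 1.1 Bounds on the learning trajectory

We keep the hypotheses of [RHJR24].

**Assumption 1.** The link satisfies $f(0)=0$, $f(1)=1$ and $|f|\le1$. It is either non-decreasing on $[-1,1]$, or even and non-decreasing on $[0,1]$.

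In both cases,
$$f(x)\le f(y)\qquad\text{whenever }|x|\le y\le1.\tag{1}$$
For $x\in[0,1]$ put $g(x)=\max\{|f(x)|,|f(-x)|\}$, and put $g(x)=1$ for $x>1$. Then $g$ is non-decreasing, and $g=f$ on $[0,1]$ if $f$ is even or odd.

**Theorem 1** ([RHJR24, Theorem 3]). *Let $f$ satisfy Assumption 1.*

- *There is an absolute constant $C$ such that for $\kappa\in(0,1/4)$ and $\varepsilon\in[64/\sqrt d,1/2]$,*
$$T^\star_{\rm burn\text{-}in}(f,d,\varepsilon)\le\frac{Cd^2\log^2d}{\kappa^2}\int_{1/\sqrt d}^{\varepsilon}\frac{\mathrm d(x^2)}{\max_{1/\sqrt d\le y\le x}\ \min_{z\in[(1-\kappa)y,(1+\kappa)y]}f'(z)^2}.$$
- *If $T\ge2$, $\varepsilon\in[\sqrt{128\log(T)/d},1/2]$ and $T^\star_{\rm burn\text{-}in}(f,d,\varepsilon)\le T$, then*
$$T^\star_{\rm burn\text{-}in}(f,d,\varepsilon)\ge\frac d{32}\int_{\sqrt{128\log(T)/d}}^{\varepsilon}\frac{\mathrm d(x^2)}{g(x)^2}.$$

For a non-differentiable link, the minimum is read as an essential infimum. The case $\varepsilon=1/2$ gives the bounds on the burn-in cost in [RHJR24, Theorems 1 and 2]. We also recover the sharper statements behind them: Theorem 8 of that paper is Theorem 2 below, and the guarantee of its Theorem 9 is Corollary 1.

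**Example 1.** For $f(x)=|x|^p$ with $p\ge2$ and $\varepsilon=1/2$, both bounds equal $d^p$ up to logarithmic factors.

### 1.2 Related work

#### 1.2.1 Lower bounds under adaptive sampling

The proof in [RHJR24] introduces a $\chi^2$-informativity conditioned on an event. It establishes a Fano-type inequality for this quantity, following [CGZ16], and a recursion over time. Earlier, Simchowitz, El Alaoui and Recht [SER18] bounded the growth of an overlap in PCA through moments of likelihood ratios restricted to a good event. Lattimore and Hao [LH21] used a change of measure for the link $x^2$. A general Fano method for interactive problems appears in [CFH+24].

Our barrier and pure-noise reference are those of [RHJR24], and our estimate is in substance a restricted second moment, as in [SER18, RHJR24]. The simplification is to apply it once to the whole path up to the first crossing of the barrier.

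#### 1.2.2 Algorithms for the burn-in period

The algorithm of [RHJR24], which builds on [LH21], collects order $d$ orthogonal directions. It certifies them with two different tests and maintains a two-sided estimate of the correlation. The idea of shrinking an action to reach a steeper part of the link comes from there.

Huang et al. [HHK+21] treat polynomial links by noisy power iterations with several random starts. Rajaraman and Han [RH26] show that stochastic gradient descent matches the bound of [RHJR24] if $f$ is convex on $[0,1]$ or has derivative bounded away from zero. Their analysis uses self-normalized martingale bounds, and does not cover every link in Assumption 1.

Our algorithm is closest to these last two works. Its update is the one-point gradient estimate of [FKM05], and the fact that the mean of this estimate is parallel to $\theta^\star$ is classical for single-index models [Bri82]. What we add is the random shrinking factor in Lemma 2, and the AM–GM step in Lemma 3 that removes the need to know the current correlation.

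## 2 Minimax Lower Bounds

The lower bound says that, with high probability, the actions of any learner stay below a deterministic barrier.

**Theorem 2** ([RHJR24, Theorem 8], with $c=8$). *Let $f$ satisfy Assumption 1, let $\delta\in(0,1)$, and define*
$$\varepsilon_1=\sqrt{\frac{8\log(1/\delta)}d},\qquad\varepsilon_{t+1}^2=\varepsilon_t^2+\frac8d\,g(\varepsilon_t)^2.$$
*If $\theta^\star\sim\mathsf{Unif}(\mathbb S^{d-1})$, then for every learner and every $t\ge1$,*
$$\mathbb P\big(|\langle\theta^\star,a_i\rangle|\le\varepsilon_i\text{ for all }i\le t\big)\ge1-t\delta.$$

*Proof.* Let $F_t$ be the event that $t$ is the first round with $|\langle\theta^\star,a_t\rangle|>\varepsilon_t$. It suffices to show that $\mathbb P(F_t)\le\delta$ for each $t$.

For $j\in\{0,1,2\}$, let $P_j$ be the law of $(\theta^\star,\mathcal H_{t-1},a_t)$ when the same learner receives rewards generated with the link $jf$. The true law is $P_1$. Let $\nu$ be the measure built from the uniform prior, the learner's action kernels, and Lebesgue measure for each reward. With $m_i=f(\langle\theta^\star,a_i\rangle)$, the density of $P_j$ with respect to $\nu$ is
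$$p_j=\prod_{i<t}\varphi(r_i-jm_i).$$
The identity $\varphi(r-m)^2=e^{m^2}\varphi(r)\varphi(r-2m)$ gives
$$p_1=\exp\Big(\frac12\sum_{i<t}m_i^2\Big)\sqrt{p_0p_2}.$$
Put $G=\sum_{i<t}g(\varepsilon_i)^2$. Then
$$P_1(F_t)\overset{\rm(a)}\le e^{G/2}\int_{F_t}\sqrt{p_0p_2}\,\mathrm d\nu\overset{\rm(b)}\le e^{G/2}\sqrt{P_0(F_t)}\overset{\rm(c)}\le e^{G/2-d\varepsilon_t^2/8}\overset{\rm(d)}\le\delta.$$
Step (a) holds because $|m_i|\le g(\varepsilon_i)$ for all $i<t$ on $F_t$. Step (b) is Cauchy–Schwarz, with $P_2(F_t)\le1$. For (c), the rewards under $P_0$ are pure noise, so $a_t$ is independent of $\theta^\star$. Hence $P_0(F_t)\le\mathbb P(|Z|>\varepsilon_t)\le e^{-d\varepsilon_t^2/4}$ by the spherical cap bound, Lemma 4(i). Step (d) uses $d\varepsilon_t^2/8=\log(1/\delta)+G$. ∎

The lower bound of Theorem 1 follows by comparing the recursion with an integral; see Appendix B.

## 3 Algorithm design

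Suppose we hold a unit vector $u$ with $x=\langle\theta^\star,u\rangle>0$. We shrink $u$ at random, perturb it by a uniform direction $v$, and observe the reward $r$. The vector $rv$ has mean parallel to $\theta^\star$, so adding many independent copies of it to $u$ improves the correlation. Our lower bound on the gain is proportional to $1/x$. Its sum with the old correlation $x$ is therefore large whatever the value of $x$.

Fix a constant $b\ge2$. Theorem 1 needs only $b=2$; larger values are used for Corollary 1. Define dyadic levels, increments and secant slopes by
$$h_0=\frac1{b\sqrt d},\qquad y_k=\frac{2^kb}{\sqrt d},\qquad\Delta_k=f(y_k)-f(h_0),\qquad s_k=\max_{0\le j\le k}\frac{\Delta_j}{y_j}.$$
For a target $\varepsilon$ and a failure probability $\delta$, let
$$K=\min\{k\ge0:4y_k\ge\varepsilon\},\qquad\ell=\log(2d^2/\delta),\qquad A=16/\sqrt{1-\varepsilon^2}.$$
Below, $C_0$ is the absolute constant of Lemma 5, and $C_1$ is a large constant depending only on $b$.

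> **Algorithm 1: Correlation doubling**
>
> 1. Draw $\lceil C_1\ell\rceil$ independent uniform unit vectors. For each such $v$, play $v/(4b^2)$ for $\lceil C_1\ell/\Delta_0^2\rceil$ rounds. Let $u_0$ be the vector $v$ with the largest average reward.
> 2. For $k=0,\dots,K-1$:
>    - Choose $j\le k$ with $s_k=\Delta_j/y_j$, and set $n=\lceil C_1A^4\ell\,d^2y_k^2/s_k^2\rceil$.
>    - For $i=1,\dots,n$, draw $\lambda_i\sim\mathsf{Unif}[0,y_j/y_k]$ and $v_i\sim\mathsf{Unif}(\mathbb S^{d-1})$ independently. Play $(\lambda_iu_k+v_i)/2$ and observe $r_i$.
>    - Set $w=u_k+\dfrac1{C_0\sqrt{n\ell}}\sum_{i=1}^nr_iv_i$ and $u_{k+1}=w/\|w\|_2$.
> 3. Return $u_K$.

**Theorem 3.** *Let $f$ satisfy Assumption 1, let $8b^3/\sqrt d\le\varepsilon<1$ and $\delta\in(0,1/2)$, and suppose $\Delta_0>0$. For every $\theta^\star$, with probability at least $1-\delta$, Algorithm 1 achieves $\langle\theta^\star,u_K\rangle\ge\varepsilon$ (in absolute value if $f$ is even). Its number of queries is*
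$$O\left(\frac{d^2\log^2(d/\delta)}{(1-\varepsilon^2)^2}\sum_{k=0}^{K-1}\frac{y_k^2}{s_k^2}\right),\tag{2}$$
*with a constant depending only on $b$.*

A secant slope controls the smallest derivative on its interval, so Theorem 3 implies the upper bound of Theorem 1; see Appendix C.1. The next two subsections analyze the two steps of the algorithm under the hypotheses of Theorem 3.

### 3.1 Finding an initial direction

**Lemma 1.** *With probability at least $1-\delta/d$, we have $\langle\theta^\star,u_0\rangle\ge4y_0$ (in absolute value if $f$ is even).*

*Proof.* Since $\sqrt d\ge8b^3$, Lemma 4(ii) shows that each candidate has $\langle\theta^\star,v\rangle\ge4b^3/\sqrt d$ with probability at least some $p=p(b)>0$. Such a candidate has mean reward at least $f(y_0)$. For large $C_1$, outside an event of probability at most
$$e^{-pC_1\ell}+2\lceil C_1\ell\rceil e^{-C_1\ell/18}\le\delta/d,$$
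such a candidate exists and every average is within $\Delta_0/3$ of its mean. In that case
$$f\big(\langle\theta^\star,u_0\rangle/(4b^2)\big)\ge f(y_0)-2\Delta_0/3>f(h_0).$$
The claim follows from monotonicity and $4b^2h_0=4y_0$. ∎

### 3.2 Doubling the correlation

Fix $k<K$, condition on $u_k$, and suppose that $x:=\langle\theta^\star,u_k\rangle\ge4y_k$. The triples $(\lambda_i,v_i,r_i)$ of epoch $k$ are then i.i.d. We write $(\lambda,v,r)$ for one of them.

**Lemma 2.** *We have $\mathbb E[rv]=\mu\theta^\star$ with $\mu\ge c\,s_ky_k/(dx)$, where $c=c(b)>0$.*

*Proof.* Let $Z=\langle\theta^\star,v\rangle$ and $m=\lambda x/2$, so that the mean reward is $f(m+Z/2)$. The variable $m$ is uniform on $[0,Y]$, where $Y=xy_j/(2y_k)\ge2y_j$. Given $(m,Z,r)$, the part of $v$ orthogonal to $\theta^\star$ has mean zero. Hence $\mathbb E[rv]=\mu\theta^\star$, and by the symmetry of $Z$,
$$\mu=\mathbb E\big[Z\,\mathbf 1(Z>0)\,D(Z/2)\big],\qquad D(h):=\frac1Y\int_0^Y\big(f(m+h)-f(m-h)\big)\,\mathrm dm.$$
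By (1), $D\ge0$ on $[0,1/2]$. The integral also telescopes, so for $0\le h\le h_0$,
$$D(h)=\frac1Y\int_{-h}^h\big(f(Y+t)-f(t)\big)\,\mathrm dt\ge\frac{2h\Delta_j}Y.$$
The inequality uses (1), with $Y+t\ge y_j$ and $|t|\le h_0$. Keeping only the event $h_0\le Z\le2h_0$, we get
$$\mu\ge\mathbb P(h_0\le Z\le2h_0)\,\frac{h_0^2\Delta_j}Y=\mathbb P(h_0\le Z\le2h_0)\,\frac{2s_ky_k}{b^2dx}.$$
Lemma 4(ii) bounds the probability below by a constant depending only on $b$. ∎

**Lemma 3.** *With probability at least $1-\delta/d$, we have $\langle\theta^\star,u_{k+1}\rangle\ge\min\{4y_{k+1},\varepsilon\}$.*

*Proof.* Write $w=u_k+\eta\theta^\star+\xi$, where $\xi$ has mean zero. By Lemma 2, if $C_1\ge(C_0/c)^2$ then
$$\eta=\frac\mu{C_0}\sqrt{\frac n\ell}\ge\frac{A^2y_k^2}x.$$
Since $s_k\le1/y_0$, we have $n\ge\ell$. Apply Lemma 5 to each vector of an orthonormal basis containing $\theta^\star$. With probability at least $1-2de^{-\ell}=1-\delta/d$, every coordinate of $\xi$ has magnitude at most $1/\sqrt d$.

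On this event $\|\xi\|_2\le1$, so the part of $w$ orthogonal to $\theta^\star$ has norm at most $2$. Also $|\langle\theta^\star,\xi\rangle|\le y_k$, so by AM–GM,
$$\langle\theta^\star,w\rangle\ge x+\frac{A^2y_k^2}x-y_k\ge(2A-1)y_k\ge Ay_k.$$
Let $\tau=\min\{8y_k,\varepsilon\}$. The angle between $w$ and $\theta^\star$ has cotangent at least $Ay_k/2\ge\tau/\sqrt{1-\tau^2}$, so its cosine is at least $\tau$. ∎

*Proof of Theorem 3.* Condition on a value of $u_0$ that satisfies Lemma 1. If $f$ is even, replacing $\theta^\star$ by $-\theta^\star$ leaves the experiment unchanged. We may therefore assume $\langle\theta^\star,u_0\rangle\ge4y_0$ in both cases. Applying Lemma 3 for $k=0,\dots,K-1$ gives $\langle\theta^\star,u_K\rangle\ge\varepsilon$. Since $1\le K\le\log_2\sqrt d$, the total failure probability is at most $(K+1)\delta/d\le\delta$.

The cost of step 2 is within (2) by the choice of $n$. Step 1 costs $O(\ell^2/\Delta_0^2)$, which is also within (2) because $1/\Delta_0^2=1/(y_0s_0)^2\le d^2y_0^2/s_0^2$. ∎

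## 4 Additional discussions

### 4.1 Finite differences

The high-probability upper bound of [RHJR24, Theorem 9] is stated through finite differences. It has a target $x_0\in(0,1)$ and positive constants $\kappa_1,\kappa_2$, which determine further positive constants $\gamma_1,\gamma_2,d_0$. Their values play no role here. Extend $f$ by constants outside $[-1,1]$, let $\psi(z)=|f(z+\gamma_1/\sqrt d)-f(z)|$, and define
$$e_i=\begin{cases}\dfrac12\ \min\limits_{1/\sqrt d\le z\le(1+\kappa_1/2)/\sqrt d}\psi(z),&i\le d_0,\\[3mm]\dfrac12\ \max\limits_{\gamma_2/\sqrt d\le y\le(1-\kappa_2)\sqrt{(i-1)/d}}\ \ \min\limits_{|z-y|\le\kappa_1y}\psi(z),&i>d_0.\end{cases}$$
Algorithm 1 meets the same guarantee, with the same logarithmic factor.

**Corollary 1.** *For a suitable constant $b$ and all sufficiently large $d$, Algorithm 1 with $\varepsilon=x_0$ succeeds with probability at least $1-\delta$ and makes*
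$$O\Big(\log^2(d/\delta)\sum_{i=1}^{\lceil x_0^2d\rceil}e_i^{-2}\Big)$$
*queries. All constants, including the threshold on $d$, depend only on $(x_0,\kappa_1,\kappa_2)$.*

The proof is in Appendix C.2.

### 4.2 Links with flat pieces

Theorem 3 can be much stronger than the integral bound. Take $f(x)=\lfloor Nx\rfloor/N$ with $N=\lceil\sqrt d\rceil$. Then $f'=0$ almost everywhere, so the upper bound of Theorem 1 is infinite. With $b=2$, however, we have $s_k\ge s_0\ge1/4$, and Theorem 3 gives a burn-in cost of $O(d^2\log^2d)$.

We do not close the general gap between the two bounds of Theorem 1. Algorithm 1 also uses the values of $f$, so it does not replace the separate result of [RHJR24] for an unknown link.

## Appendix A. Auxiliary lemmas

Both lemmas are standard.

**Lemma 4.** *Let $d\ge2$.*

*(i) For all $x\ge0$, $\mathbb P(|Z|>x)\le e^{-dx^2/4}$.*

*(ii) For fixed $0<\alpha<\beta$, the probability $\mathbb P(\alpha\le\sqrt dZ\le\beta)$ is bounded away from zero over all $d\ge\max\{2,\beta^2\}$.*

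*Proof.* (i) We may assume $x<1$. The variable $1-Z^2$ has the law $\mathsf{Beta}(q,1/2)$ with $q=(d-1)/2\ge d/4$. For $y=1-x^2$,
$$\int_0^y\frac{t^{q-1}\,\mathrm dt}{\sqrt{1-t}}=y^q\int_0^1\frac{t^{q-1}\,\mathrm dt}{\sqrt{1-yt}}\le y^q\int_0^1\frac{t^{q-1}\,\mathrm dt}{\sqrt{1-t}}.$$
Thus $\mathbb P(|Z|>x)\le(1-x^2)^q\le e^{-dx^2/4}$.

(ii) The probability is positive for each such $d$. It has a positive limit because $\sqrt dZ$ converges in law to $\mathcal N(0,1)$. ∎

**Lemma 5.** *There is an absolute constant $C_0$ such that in any epoch with $n\ge\ell$, conditionally on $u_k$, every fixed unit vector $e$ satisfies*
$$\mathbb P\left(\Big|\sum_{i=1}^n\langle e,\,r_iv_i-\mathbb E[r_iv_i]\rangle\Big|>C_0\sqrt{n\ell/d}\right)\le2e^{-\ell}.$$

*Proof.* Bernstein's inequality [Ver18, Theorem 2.8.1], after centering, gives an absolute constant $C_0$ with the following property. If $X_1,\dots,X_n$ are i.i.d. with $\mathbb Ee^{|X_1|/8}\le2$, and $0<\ell\le n$, then
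$$\mathbb P\Big(\Big|\sum_{i=1}^n(X_i-\mathbb EX_i)\Big|>C_0\sqrt{n\ell}\Big)\le2e^{-\ell}.$$
Take $X_i=\sqrt d\,r_i\langle e,v_i\rangle$. Since $|f|\le1$, we have $|X_i|\le1+z_i^2+d\langle e,v_i\rangle^2/2$. By Lemma 4(i), $d\langle e,v_i\rangle^2/4$ is stochastically dominated by a standard exponential variable, and it is independent of $z_i$. Hence $\mathbb Ee^{|X_i|/8}\le e^{1/8}\cdot\sqrt{4/3}\cdot(4/3)<2$. ∎

## Appendix B. Deferred proofs in Section 2

We derive the lower bound of Theorem 1 from Theorem 2. Let $n=T^\star_{\rm burn\text{-}in}(f,d,\varepsilon)\le T$. Take any learner with $n$ rounds, regard its estimate as the action $a_{n+1}$, and let $X=|\langle\theta^\star,a_{n+1}\rangle|$ under the uniform prior.

Since $g\le1$, Theorem 2 with $\delta=e^{-u}$ gives $\mathbb P(dX^2/8>n+u)\le(n+1)e^{-u}$ for all $u>0$. Integrating over $u$ yields $\mathbb EX^2\le16(n+1)/d$.

Now fix $\delta=T^{-4}$, so that $\varepsilon_1=\sqrt{32\log(T)/d}\ge3/\sqrt d$. By Theorem 2 and Cauchy–Schwarz,
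$$\mathbb EX\le\varepsilon_{n+1}+\sqrt{(n+1)\delta\,\mathbb EX^2}\le\varepsilon_{n+1}+\frac{4(T+1)}{T^2\sqrt d}\le\varepsilon_{n+1}+\frac3{\sqrt d}\le2\varepsilon_{n+1}.$$
This holds for every learner, so $\varepsilon\le2\varepsilon_{n+1}$.

On $[2\varepsilon_t,2\varepsilon_{t+1}]$ we have $g\ge g(\varepsilon_t)$, while $x^2$ increases by $32g(\varepsilon_t)^2/d$. The interval is a single point if $g(\varepsilon_t)=0$. Therefore
$$\int_{2\varepsilon_1}^{\varepsilon}\frac{\mathrm d(x^2)}{g(x)^2}\le\sum_{t=1}^n\int_{2\varepsilon_t}^{2\varepsilon_{t+1}}\frac{\mathrm d(x^2)}{g(x)^2}\le\frac{32n}d.$$
Since $2\varepsilon_1=\sqrt{128\log(T)/d}$, this is the claim. ∎

## Appendix C. Deferred proofs in Sections 3 and 4

Both proofs compare (2) with the stated bound. If $\Delta_0=0$, the same comparisons show that the stated bound is infinite, and there is nothing to prove.

### C.1 Proof of the upper bound in Theorem 1

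Run Algorithm 1 with $b=2$, target $3\varepsilon/2\le3/4$ and $\delta=1/d$. The expected correlation is at least $3\varepsilon/2-2/d\ge\varepsilon$.

To bound the cost, write $M(x)^2$ for the denominator of the integrand. Fix $k<K$ and $y\in[1/\sqrt d,y_k]$, and choose $j\le k$ with $y_j/2\le y\le y_j$. Since $(1-\kappa)y\ge h_0$ and $f$ is non-decreasing on $[0,1]$,
$$\kappa y\min_{z\in[(1-\kappa)y,(1+\kappa)y]}f'(z)\le f(y)-f((1-\kappa)y)\le\Delta_j\le2ys_k.$$
Thus $M(x)\le2s_k/\kappa$ for $x\le y_k$, which gives
$$\frac{y_k^2}{s_k^2}\le\frac{16}{3\kappa^2}\int_{y_k/2}^{y_k}\frac{\mathrm d(x^2)}{M(x)^2}.$$
For $k<K$, these intervals have disjoint interiors and lie in $[1/\sqrt d,\varepsilon]$. Summing over $k$ and using (2) proves the bound. ∎

### C.2 Proof of Corollary 1

Let $\alpha=\min\{1,\gamma_2\}$ and $b=\max\{2,\ 1/\alpha,\ 1+\kappa_1/2+\gamma_1/\alpha\}$. Theorem 3 applies once $\sqrt d\ge8b^3/x_0$.

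Fix $k<K$ and $i\le4^k$. In either case of the definition of $e_i$, it is at most the supremum of
$$e(y):=\inf_{y\le z\le(1+\kappa_1/2)y}\psi(z)\qquad\text{over }y\in[\alpha/\sqrt d,\,2^k/\sqrt d].$$
For such a $y$, let $j$ be the least index with $y_j\ge by$. Then $j\le k$ and $y_j\le b^2y$.

Starting from $y\ge h_0$, take $\lfloor\kappa_1y\sqrt d/(2\gamma_1)\rfloor+1$ consecutive steps of length $\gamma_1/\sqrt d$. Each begins in $[y,(1+\kappa_1/2)y]$, so each raises $f$ by at least $e(y)$. The last one ends at or below $by$. Hence
$$\frac{\kappa_1y\sqrt d}{2\gamma_1}\,e(y)\le f(by)-f(y)\le\Delta_j\le b^2ys_k.$$
It follows that $e_i=O(s_k/\sqrt d)$ for all $i\le4^k$. The interval $(4^{k-1},4^k]$ contains at least $\frac34\cdot4^k$ integers, so
$$\frac{d^2y_k^2}{s_k^2}=b^2\,4^k\,\frac d{s_k^2}=O\Big(\sum_{4^{k-1}<i\le4^k}e_i^{-2}\Big).$$
Finally, $4^k\le dy_k^2\le x_0^2d$ for $k<K$. Summing over $k$ and using (2) completes the proof. ∎

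## References

[Bri82] D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.

[CFH+24] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. *NeurIPS*, 2024. arXiv:2410.05117.

[CGZ16] X. Chen, A. Guntuboyina, and Y. Zhang. On Bayes risk lower bounds. *Journal of Machine Learning Research*, 17, 2016.

[FKM05] A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[HHK+21] B. Huang, K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021. arXiv:2107.04518.

[LH21] T. Lattimore and B. Hao. Bandit phase retrieval. *NeurIPS*, 2021. arXiv:2106.01660.

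[RH26] N. Rajaraman and Y. Han. Interactive learning of single-index models via stochastic gradient descent. arXiv:2602.17876, 2026.

[RHJR24] N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics*, 52(6):2557–2582, 2024. arXiv:2302.06025.

[SER18] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018. arXiv:1804.01221.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
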